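# The Value of Protected Connections in Private Link Prediction: A Sharp Factor of Two for Latent Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private link predictor may read the connections that users have marked as protected. How much does it gain over a predictor that ignores them? We answer this for every latent space model with i.i.d. positions, when each node-pair is public independently with probability $q$ and is otherwise protected by both endpoints. Accuracy is measured by log-loss regret, and computation is unrestricted.

For $\lambda>2$ and $\lambda q\le 1$, a predictor that sees only public pairs, at rate $\lambda q$, has regret at most $\frac{2(\lambda-1)}{\lambda-2}e^{\epsilon}$ times that of the best $\epsilon$-private predictor at rate $q$, plus a remainder. If link probabilities are at most $\rho$, then optimal regrets are at most $\rho$, and the remainder is at most $3\rho\sqrt{q\rho}/(\lambda-2)$. The constant $\frac{2(\lambda-1)}{\lambda-2}$ is optimal for every $\lambda>2$, and no finite constant works for $\lambda\le2$.

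The proof rests on an inequality for submodular functions of random graphs. It compares link prediction from a sample of pairs with supervised learning in which all latent positions but one are known.

## 1 Introduction

Link prediction (LP) estimates which pairs of nodes in a network are likely to connect. Its predictions can expose relationships that users want to hide. De and Chakrabarti [1] therefore let each user mark some node-pairs as protected, and require differential privacy (DP) for those pairs only. Their algorithm transforms the scores of a base predictor and adds noise. They bound its ranking loss in a latent distance model [2, 3].

A platform has a simpler option: it can discard the protected pairs. The case for a private algorithm is that it extracts something from them. It is therefore natural to ask how much can be extracted, by any private algorithm and in any latent space model.

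One might expect a large gain. The protected part of a network can be far larger than the public part, and can reveal the latent positions of almost all users. The public part alone may be a sparse graph in which no position is known. We show that, for the purpose of reaching small regret, this whole advantage is worth little more than a doubling of the public data.

### 1.1 Present work

Throughout, positions are i.i.d., marks are random and mutual, and algorithms have unrestricted running time.

**Bounding the value of protected pairs.** Theorem 3 compares the best private predictor at public rate $q$ with the best public predictor at rate $\lambda q$, for $\lambda>2$. It holds for every number of nodes and needs no smoothness, rank or dimension assumption. Its additive remainder is negligible, on the scale $\rho$ of the link probabilities, when $q\rho\to0$. This covers sparse networks with a constant public fraction and dense networks with a small one.

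**Comparing LP with supervised learning.** The main step does not involve privacy. Up to the same remainder, we bound the regret of LP from a random sample of pairs by that of a learner who knows every position except one. This follows from a general inequality for submodular functions (Theorem 4).

**Determining the exact exchange rate.** Theorem 5 shows that the constant $2(\lambda-1)/(\lambda-2)$ cannot be lowered for any $\lambda>2$. It also gives models in which an arbitrarily small privacy budget yields almost perfect prediction, while almost twice as many public pairs yield almost nothing.

**Unknown models and rankings.** One public algorithm, which does not know the model, attains the bound asymptotically for every fixed model when the number of public pairs diverges (Corollary 6). For pairwise ranking, near-optimal private AUC at rate $q$ implies near-optimal public AUC at rate $\lambda q$, with a polynomial loss in the error and a similar remainder (Corollary 7).

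### 1.2 Related work

Machanavajjhala et al. [4] proved lower bounds for edge-private recommendation, relative to a given utility function. The bound in [1] concerns one family of algorithms in one model. Node-private network estimation is studied in [5, 6]. Learning from public and private records is studied in [7], where each record is wholly public or wholly private. In our setting, the user being recommended holds data of both kinds.

Revealing all positions but one is a standard lower-bound device. For block models with a fixed number of communities and logarithmic degree, it gives the exact recovery threshold [8]. A factor of two is familiar from parameter counting, since each pair is shared by two nodes, and it appears in threshold bounds for block models with many communities [9]. Minimax completion rates are known for structured classes [10], and variational formulas for mutual information are known under convexity conditions [11]. We know of no earlier comparison of the two learning curves that holds for every kernel.

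Several of our tools are borrowed. Integrating prediction loss to obtain information is the area theorem of coding theory [12], and is also standard in Bayesian learning [13]. Offsetting the removal of a node by a change in edge density is the idea of the Aizenman–Sims–Starr scheme [14], used for inference problems in [11]. We combine it with a random orientation and submodularity, which gives an inequality at every finite size. Algorithm 1 is a standard averaged Bayes mixture [15]. The tight examples use random coding, Wyner's soft covering idea [16] and the exponential mechanism [17].

## 2 Preliminaries

Logarithms are natural. We write $h$ for binary entropy and $\operatorname{kl}(a,b)$ for the relative entropy between Bernoulli laws.

### 2.1 Latent space networks

Let $V$ be a set of $n\ge4$ nodes. Their positions $x_v$ are i.i.d. from a law $\mu$ on a standard Borel space. A kernel is a symmetric measurable function $W$ with values in $[0,\rho]$, where $0<\rho\le1$. Given the positions, the edge indicators $Y_{vw}$ are independent Bernoulli variables with means $W_{vw}=W(x_v,x_w)$.

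Both $\mu$ and $W$ may depend on $n$. The latent distance model used in [1] is the case $W(x,y)=\mathbf 1\{\|x-y\|<r\}$. Stochastic block models and graphon models are also special cases.

### 2.2 Protected and public node-pairs

The public set $P_q$ contains each pair independently with probability $q$, independently of the positions and the graph. Every other pair is protected by both endpoints. As in [1], marks apply to edges and non-edges alike, and algorithms know the marks. For a set $S$ of pairs, $Y_S$ denotes their indicators.

## 3 Privacy model and regret

### 3.1 Protected-pair differential privacy

Fix a query node $u$ and a candidate $v$. The indicator $Y_{uv}$ is held out. A predictor receives the marks and all other indicators, and reports $\hat p\in[0,1]$ to $u$.

**Definition 1 (following [1]).** Two inputs with the same marks are *$u$-neighboring* if, for some $w\ne u$, they differ only on protected pairs that contain $w$ and do not contain $u$. An algorithm is *$\epsilon$-private* if the probability of every output event changes by a factor of at most $e^\epsilon$ between $u$-neighboring inputs.

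### 3.2 Three learning curves

The *regret* of a predictor is $\mathbb E\operatorname{kl}(W_{uv},\hat p)$. This is its expected log-loss on $Y_{uv}$, minus that of the true link probability. We take the infimum of the regret over three classes of predictors, all of which know $(\mu,W)$.

- $L_{\rm priv}(q,\epsilon)$: all $\epsilon$-private predictors.
- $L_{\rm pub}(q)$: predictors that read only the public pairs other than $uv$.
- $L_{\rm sup}(q)$: predictors that are given all positions except $x_v$, together with the public pairs at $v$ other than $uv$.

The last is an ordinary supervised problem. The unknown parameter is $x_v$, and the training examples are the pairs $(x_w,Y_{vw})$.

**Proposition 2.** For all $q\in[0,1]$ and $\epsilon\ge0$,
$$e^{-\epsilon}L_{\rm sup}(q)\le L_{\rm priv}(q,\epsilon)\le L_{\rm pub}(q).$$

The proof is in Appendix B.

## 4 Design of a public LP algorithm

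### 4.1 Problem statement

We want to close the chain in Proposition 2 by bounding $L_{\rm pub}$ in terms of $L_{\rm sup}$. The public predictor is allowed a larger rate $\lambda q$. We seek the best bound for each $\lambda$.

### 4.2 A predictor that reads no protected pair

When the model is known, the optimal public predictor is the posterior mean of $W_{uv}$. For an unknown model we use a mixture.

Every law $\mu$ is an image of the uniform law on $[0,1]$, so we may take positions to be uniform on $[0,1]$. Fix countably many kernels $W_i:[0,1]^2\to(0,1)$ and positive weights $\pi_i$ that sum to one. Let $\mathsf Q$ be the law of the graph obtained by drawing $i\sim\pi$ and sampling from $W_i$.

> **Algorithm 1.** Input: $q$, $\lambda>2$, and the indicators on $P_{\lambda q}\setminus\{uv\}$.
> 1. Draw $r$ uniformly from $[2q,\lambda q]$.
> 2. Keep each input pair independently with probability $r/(\lambda q)$. Call the result $S$.
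> 3. Return $\mathsf Q(Y_{uv}=1\mid Y_S)$.

Both predictors are $0$-private.

## 5 Privacy-accuracy trade-off

### 5.1 The value of protected pairs

**Theorem 3.** Let $\lambda>2$ and $0<q\le1/\lambda$, and put $\xi=\rho\min\{q,\,3\sqrt{q\rho}\}$. For every model of Section 2,
$$L_{\rm pub}(\lambda q)\le\frac{2(\lambda-1)L_{\rm sup}(q)+\xi}{\lambda-2}.\tag{1}$$
Consequently, for every $\epsilon\ge0$,
$$L_{\rm pub}(\lambda q)\le\frac{2(\lambda-1)}{\lambda-2}\,e^{\epsilon}L_{\rm priv}(q,\epsilon)+\frac{\xi}{\lambda-2}.\tag{2}$$

The proof is in Appendix B. For example, $L_{\rm pub}(3q)\le4e^\epsilon L_{\rm priv}(q,\epsilon)+\xi$.

All three regrets are at most $\rho$. Consider any sequence of models with $q\rho\to0$ and $\epsilon$ bounded. If private prediction has regret $o(\rho)$ at rate $q$, then public prediction has regret $o(\rho)$ at rate $\lambda q$, for every fixed $\lambda>2$ with $\lambda q\le1$.

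The main ingredient is the following inequality. For a set function $f$, write $f(S\mid T)=f(S\cup T)-f(T)$. Let $E_{-v}$ be the set of all pairs that avoid $v$. Let $N_r^v$ contain each pair at $v$ independently with probability $r$.

**Theorem 4 (halving inequality).** Let $f$ be a monotone submodular function on sets of pairs, with $f(\emptyset)=0$. Put $\Gamma(r)=\sum_v\mathbb E f(N_r^v\mid E_{-v})$. For $0<q\le1/2$,
$$\mathbb E f(P_{2q})\ge(1-2q)\Gamma(q)+\int_0^{2q}\Gamma(t)\,dt\ge(1-q/2)\Gamma(q).$$

The proof is in Appendix A. The first inequality is an equality for $f(S)=|S|$.

We apply Theorem 4 to the information that a set of pairs carries about the positions. It then says that a public sample at rate $2q$ carries almost as much information as $n$ supervised samples at rate $q$. At rate $\lambda q$, it carries no more than $n$ supervised samples at rate $\lambda q$. Hence, if the supervised learner gains little between $q$ and $\lambda q$, the public learner gains little between $2q$ and $\lambda q$. Regret is the rate of information gain, which leads to (1).

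### 5.2 Tightness

**Theorem 5.** Let $0\le\delta<1/2$, $0<\lambda<2(1-\delta)/(1-2\delta)$, and $\epsilon,\gamma>0$. There are a $\{0,1\}$-valued kernel on a finite probability space and a number $d>0$ such that, for $q=d/n$ and all large $n$,
$$L_{\rm priv}(q,\epsilon)\le\delta\log2+\gamma,\qquad L_{\rm pub}(\lambda q)\ge\log2-\gamma.$$

The proof is in Appendix D. In these examples $\xi\to0$.

For $\lambda>2$, let $\delta$ decrease to $(\lambda-2)/(2(\lambda-1))$ and let $\epsilon,\gamma\to0$. This shows that the constant $2(\lambda-1)/(\lambda-2)$ in (2), and hence in (1), is optimal. For $\lambda\le2$, letting $\delta\to0$ shows that no finite constant works.

### 5.3 Unknown models

**Corollary 6.** Under the assumptions of Theorem 3, the regret of Algorithm 1 is at most the right side of (1) plus $\lambda\kappa/(\lambda-2)$, where
$$\kappa=\inf_i\left\{\mathbb E\operatorname{kl}\big(W_{uv},W_i(x_u,x_v)\big)+\frac{\log(1/\pi_i)}{\lambda q\binom n2}\right\}.$$
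If the $W_i$ are all the symmetric dyadic step functions with rational values in $(0,1)$, then $\kappa\to0$ for every fixed model, provided that $qn^2\to\infty$.

The proof is in Appendix C.

### 5.4 Ranking

A pairwise ranker orders two candidates $v,v'$ for $u$, with both $Y_{uv}$ and $Y_{uv'}$ held out. Its regret is
$$R=\rho^{-1}\,\mathbb E\big[|W_{uv}-W_{uv'}|\,\mathbf 1\{\text{the order is wrong}\}\big].$$
Its AUC is the probability of placing the linked candidate first, given that exactly one is linked. This falls short of the AUC of the true order by $\rho R/\Pr(Y_{uv}\ne Y_{uv'})$. Define $R_{\rm priv}$ and $R_{\rm pub}$ as in Section 3.2.

**Corollary 7.** Under the assumptions of Theorem 3,
$$R_{\rm pub}(\lambda q)^2\le\frac{96(\lambda-1)e^{\epsilon/2}R_{\rm priv}(q,\epsilon)^{1/4}+24\sqrt{q\rho}}{\lambda-2}.$$

The proof is in Appendix E. We do not claim that these exponents are optimal.

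## 6 Conclusion

For latent space models with random mutual marks, we found the optimal constant relating private log-loss regret to public log-loss regret, up to a remainder that is negligible when $q\rho\to0$. The constant is finite exactly when the public rate is more than doubled.

Three questions remain. Our public predictors need not be efficient, so protected pairs could still save a great deal of computation. Marks that are one-sided, or that depend on the edges, need a separate analysis. Finally, we do not know the optimal exchange rate for AUC.

## 7 Broader Impact

Under our assumptions, a platform can compare a private algorithm with a design that never reads protected pairs. The results are not a reason to press users to disclose more. Public pairs can themselves reveal protected ones through homophily, and differential privacy does not prevent that inference.

---

# Appendix

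**Roadmap.** Appendix A proves the halving inequality. Appendix B proves Proposition 2 and uses the halving inequality to prove Theorem 3. Appendices C and E prove the two corollaries. Appendix D proves Theorem 5, using the halving inequality a second time.

## A Proof of Theorem 4

Let $S$ contain each element of a finite set independently with probability $r$. For any set function $g$, differentiation gives
$$\frac{d}{dr}\mathbb E g(S)=\sum_e\mathbb E\,g(e\mid S\setminus e),\qquad r\frac{d}{dr}\mathbb E g(S)=\mathbb E\sum_{e\in S}g(e\mid S\setminus e).\tag{3}$$
If $g$ is submodular, the derivative is nonincreasing in $r$. In particular, $\Gamma$ is concave and nondecreasing, with $\Gamma(0)=0$.

**Deleting nodes and deleting pairs.** Let $G$ be a set of pairs, and orient each of its pairs arbitrarily. Let $O_v$ and $I_v$ be the outgoing and incoming pairs at $v$. Put $G_{-v}=G\cap E_{-v}$. By submodularity,
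$$\begin{aligned}
f(G)-f(G_{-v})&=f(O_v\mid G_{-v})+f(I_v\mid G\setminus I_v)\\
&\ge f(O_v\mid E_{-v})+\sum_{e\in I_v}f(e\mid G\setminus e).
\end{aligned}$$
Each pair of $G$ belongs to exactly one $I_v$. Summing over $v$ gives
$$\sum_v\big[f(G)-f(G_{-v})\big]-\sum_{e\in G}f(e\mid G\setminus e)\ge\sum_vf(O_v\mid E_{-v}).\tag{4}$$

**A differential inequality.** Keep each node independently with probability $t$. Then keep each pair of kept nodes independently with probability $s$. Call the resulting set $G$, and put $\Psi(t,s)=\mathbb E f(G)$.

Applying (3) to the nodes and then to the pairs gives
$$t\,\partial_t\Psi=\mathbb E\sum_v\big[f(G)-f(G_{-v})\big],\qquad s\,\partial_s\Psi=\mathbb E\sum_{e\in G}f(e\mid G\setminus e).$$
Orient the pairs by independent fair coins. If $v$ is not kept, $O_v$ is empty. Given that $v$ is kept, $O_v$ has the law of $N^v_{ts/2}$. The expectation of (4) is therefore
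$$t\,\partial_t\Psi-s\,\partial_s\Psi\ge t\,\Gamma(ts/2).\tag{5}$$

**Integration.** Along the curve $s=2q/t$, for $2q\le t\le1$, inequality (5) reads
$$\frac{d}{dt}\Psi(t,2q/t)\ge\Gamma(q).$$
Hence $\mathbb E f(P_{2q})=\Psi(1,2q)\ge\Psi(2q,1)+(1-2q)\Gamma(q)$.

When $s=1$ and $v$ is kept, the pairs of $G$ at $v$ have the law of $N_t^v$. Submodularity gives $\partial_t\Psi(t,1)\ge\Gamma(t)$. Thus $\Psi(2q,1)\ge\int_0^{2q}\Gamma$, which proves the first inequality.

Finally, $\Gamma(t)\ge(t/q)\Gamma(q)$ for $t\le q$, and $\Gamma(t)\ge\Gamma(q)$ for $t\ge q$. So the integral is at least $3q\Gamma(q)/2$, which proves the second inequality. ∎

## B Proofs of Proposition 2 and Theorem 3

### B.1 Proof of Proposition 2

A public predictor is $0$-private, which gives the upper bound.

For the lower bound, set all protected indicators at $v$ in the input to zero. The new input is $u$-neighboring to the old one. The loss is nonnegative, so conditioning on the positions, marks and graph shows that the original regret is at least $e^{-\epsilon}$ times the regret on the new input.

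A supervised predictor can simulate the new input. It knows the public pairs at $v$. It can sample the pairs avoiding $v$ from $x_{-v}$, because given $x_{-v}$ they are independent of $x_v$ and of the pairs at $v$. Hence the regret on the new input is at least $L_{\rm sup}(q)$. ∎

### B.2 Regret as a derivative of information

Let $x$ denote all the positions. For a set $S$ of pairs, put
$$f(S)=I(x;Y_S)=H(Y_S)-\sum_{e\in S}H(Y_e\mid x).$$
This is monotone. It is submodular because entropy is submodular and the subtracted term is additive. For sets $S$ of pairs at $v$, the same holds for $g_v(S)=I(x_v;Y_S\mid x_{-v})$. Define
$$F(r)=\mathbb E f(P_r),\qquad J(r)=\mathbb E g_v(N_r^v).$$

Given observations $\mathcal O$, the least regret for predicting a held-out $Y_e$ is $H(Y_e\mid\mathcal O)-H(Y_e\mid x)$. By (3) and exchangeability,
$$F'(r)=\binom n2L_{\rm pub}(r),\qquad J'(r)=(n-1)L_{\rm sup}(r).\tag{6}$$
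Both derivatives are nonincreasing.

Joint convexity of relative entropy gives
$$\operatorname{kl}(\rho a,\rho b)\le\rho\operatorname{kl}(a,b).\tag{7}$$
The constant prediction $\rho/2$ therefore has regret at most $\rho\log2$. In particular,
$$J(q)\le(n-1)q\rho.\tag{8}$$

### B.3 Two information bounds

**Upper bound.** By the chain rule and the independence of the positions,
$$f(S)=\sum_vI(x_v;Y_S\mid x_{<v})\le\sum_vI(x_v;Y_S\mid x_{-v}).$$
Only pairs at $v$ contribute to the $v$-th term on the right. Thus
$$F(r)\le nJ(r).\tag{9}$$

**Lower bound.** Let $S$ be a set of pairs at $v$. Given $x_{-v}$, the variables $Y_S$ and $Y_{E_{-v}}$ are independent. Hence
$$f(S\mid E_{-v})=H(Y_S\mid Y_{E_{-v}})-H(Y_S\mid x)\ge H(Y_S\mid x_{-v})-H(Y_S\mid x)=g_v(S).$$
So $\Gamma\ge nJ$, and Theorem 4 gives
$$F(2q)\ge(1-q/2)\,nJ(q).\tag{10}$$

**Lemma 8.** For $0<q\le1/2$, we have $nJ(q)-F(2q)\le q\binom n2\xi$.

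*Proof.* Equations (8) and (10) give the claim with $q\rho$ in place of $\xi$. This suffices when $q<2\rho$, since then $\xi=q\rho$.

Suppose that $q\ge2\rho$. Put $M=\sqrt{q/(2\rho)}\ge1$, so that $M\rho\le1/4$. Let $F^M$ and $J^M$ correspond to the kernel $MW$. We compare observing $W$ at rate $r$ with observing $MW$ at rate $r/M$.

For $Z\ge0$, write $\operatorname{Ent}(Z)=\mathbb E Z\log Z-\mathbb E Z\log\mathbb E Z$. This functional is homogeneous of degree one. If $0\le Z\le z\le1/2$, then
$$h(\mathbb E Z)-\mathbb E h(Z)=\operatorname{Ent}(Z)+\operatorname{Ent}(1-Z),\qquad 0\le\operatorname{Ent}(1-Z)\le\frac{\operatorname{Var}Z}{1-\mathbb E Z}\le\frac{z^2}2.$$

Switch the pairs from one observation scheme to the other, one at a time. Condition on the observations of all pairs other than $e$. The information contributed by $e$ in the two schemes is
$$r\big[\operatorname{Ent}(W_e)+\operatorname{Ent}(1-W_e)\big]\quad\text{and}\quad\frac rM\big[\operatorname{Ent}(MW_e)+\operatorname{Ent}(1-MW_e)\big].$$
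The first terms agree, so the difference is at most $rM\rho^2/2$ in absolute value. The same argument applies conditionally on $x_{-v}$. Therefore
$$|F(r)-F^M(r/M)|\le\binom n2\frac{rM\rho^2}2,\qquad|J(r)-J^M(r/M)|\le(n-1)\frac{rM\rho^2}2.$$
Apply (10) to the kernel $MW$ with $q/M$ in place of $q$, and then use (8):
$$nJ(q)-F(2q)\le\frac q{2M}\,nJ(q)+2\binom n2qM\rho^2\le q\binom n2\rho\left(\frac qM+2M\rho\right).$$
The last bracket equals $2\sqrt{2q\rho}\le3\sqrt{q\rho}$. ∎

### B.4 Proof of Theorem 3

By (9), the concavity of $J$, and (6),
$$F(\lambda q)\le nJ(q)+n(n-1)(\lambda-1)q\,L_{\rm sup}(q).$$
Subtract $F(2q)$ and use Lemma 8:
$$\frac{F(\lambda q)-F(2q)}{(\lambda-2)q\binom n2}\le\frac{2(\lambda-1)L_{\rm sup}(q)+\xi}{\lambda-2}.\tag{11}$$
By (6), the left side is the average of the nonincreasing function $L_{\rm pub}$ over $[2q,\lambda q]$. It is therefore at least $L_{\rm pub}(\lambda q)$. This proves (1), and Proposition 2 gives (2). ∎

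## C Proof of Corollary 6

Let $C(r)=\mathbb E[-\log\mathsf Q(Y_{P_r})]$, with expectation under the true model. Then
$$C(r)=F(r)+r\binom n2\mathbb E h(W_{uv})+D(r),$$
where $D(r)\ge0$ is the relative entropy from the true law of $Y_{P_r}$ to its law under $\mathsf Q$, averaged over $P_r$.

By (3) and exchangeability, $C'(r)/\binom n2$ is the expected log-loss of Algorithm 1 given $r$. Averaging over $r$ shows that its regret is
$$\frac{F(\lambda q)-F(2q)+D(\lambda q)-D(2q)}{(\lambda-2)q\binom n2}.$$
The mixture $\mathsf Q$ dominates $\pi_i$ times its $i$-th component. Using the same positions in both models and applying data processing gives
$$D(r)\le\log(1/\pi_i)+r\binom n2\mathbb E\operatorname{kl}\big(W_{uv},W_i(x_u,x_v)\big).$$
Thus $D(\lambda q)\le\lambda q\binom n2\kappa$. Now apply (11) and $D(2q)\ge0$.

For the last assertion, fix $0<\eta<1/4$. Clip $W$ to $[\eta,1-\eta]$ and approximate the result by step functions. This gives a $W_i$ with values in $[\eta,1-\eta]$ and $\|W-W_i\|_2^2\le2\eta^2$. Since
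$$\operatorname{kl}(a,b)\le\frac{(a-b)^2}{b(1-b)},\tag{12}$$
the first term in $\kappa$ is at most $4\eta$ for this $i$. The second term tends to zero, and $\eta$ is arbitrary. ∎

## D Proof of Theorem 5

**Proof sketch.** Each node has a $k$-bit type. For a $1-2\delta$ fraction of pairs, the types determine the edge. For the rest, one endpoint determines it through a personal list of bits. A private algorithm can learn the lists of the neighbors of $v$, so a $1-\delta$ fraction of the public pairs at $v$ help to identify its type. To a public algorithm, the lists of both endpoints look like noise. The resulting thresholds are $k/(1-\delta)$ and $2k/(1-2\delta)$ public pairs per node.

Choose constants
$$\alpha>\frac1{1-\delta},\qquad\frac{\lambda\alpha}2<\beta<\frac1{1-2\delta}.$$
Put $K=2^k$ and $d=\alpha k$. We first fix a small $\eta>0$, then a large $k$, and finally let $n\to\infty$.

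### D.1 The model

Draw a table $T$ with an independent entry for each unordered pair of types in $[K]$. For distinct types $a,c$, the entry is:

- a fair bit, with probability $1-2\delta$;
- "owned by $a$", with probability $\delta$;
- "owned by $c$", with probability $\delta$.

Diagonal entries are fair bits. We will later fix one table, which is then part of the known model.

A position is a uniform pair $(a,\phi)\in[K]\times\{0,1\}^K$. The kernel at $(a,\phi),(c,\phi')$ equals the table entry if that is a bit. It equals $\phi(c)$ if the entry is owned by $a$, and $\phi'(a)$ if it is owned by $c$.

For $x=(a,\phi)$ and a type $c$, let $\operatorname{val}(x,c)$ be the table bit, $\phi(c)$, or the symbol $*$ in these three cases, respectively. Whenever $\operatorname{val}(x_w,a_v)\ne*$, it equals $Y_{vw}$.

### D.2 Public prediction fails

Let $Y'$ be the auxiliary graph in which every pair with an owned entry receives a fresh fair bit. Put $r=\beta k/n$.

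**Comparing $Y$ with $Y'$.** Given $P_{2r}$ and the types, couple the two graphs as follows. They agree on a public pair unless another public pair reads the same personal bit. In that case $Y'$ uses a fresh coin.

Such a collision requires two public neighbors of one node to have the same type. For a given public pair, this has probability at most $4\beta k/K$. For binary vectors,
$$H(Y'_S)\le H(Y_S)+\sum_{e\in S}h\big(\Pr(Y_e\ne Y'_e)\big).$$
The kernel is $\{0,1\}$-valued, so $F(2r)=\mathbb E H(Y_{P_{2r}})$, where the entropy is computed for each fixed public set. By concavity of $h$, for large $k$,
$$F(2r)\ge\mathbb E H(Y'_{P_{2r}})-n\beta k\,h(4\beta k/K).$$

**Applying the halving inequality.** Give $v$ a Poisson$(\beta k)$ number $m$ of neighbors with uniform types. Let $H_T$ be the entropy of its $m$ indicators in the auxiliary model, conditional on $m$ and the neighbors' types. Note that $H_T\le\beta k\log2$.

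Apply Theorem 4 to $S\mapsto H(Y'_S)$. As in Appendix B.3, conditioning on the types of all nodes other than $v$ only decreases the terms of $\Gamma$. The binomial degree converges to a Poisson variable, so
$$\liminf_n\frac{F(2\beta k/n)}n\ge H_T-\beta k\,h(4\beta k/K).\tag{13}$$

**Estimating $H_T$.** Let $p(y\mid c)$ be the probability of the indicator vector $y$ when $v$ has type $c$, given the table and the neighbors' types. Then
$$H_T=\mathbb E\left[-\log\Big(K^{-1}\sum_cp(Y'\mid c)\Big)\right].$$
The integrand is nonnegative. With probability tending to one as $k\to\infty$, the types of $v$ and its neighbors are distinct. Restrict to this event and average over $T$.

Let $B\sim\operatorname{Bin}(m,2\delta)$ count the owned entries between $v$ and its neighbors. Then $p(Y'\mid a_v)=2^{-B}$. For $c\ne a_v$, the entries used by $p(\cdot\mid c)$ are mutually independent and independent of $(Y',B)$. So $p(Y'\mid c)$ has conditional mean $2^{-m}$. By Jensen's inequality, the conditional mean of the integrand is at least
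$$-\log(2^{-k-B}+2^{-m})\ge\big(\min\{k+B,m\}-1\big)\log2.$$
Now $m/k\to\beta$ and $B/k\to2\delta\beta$ in probability, and $1+2\delta\beta>\beta$. It follows that
$$\Delta_T:=\log2-\frac{H_T}{\beta k}+h(4\beta k/K)\ge0$$
has mean tending to zero as $k\to\infty$.

By (6) and (13), the average of $\log2-L_{\rm pub}$ over $[0,2\beta k/n]$ has limit superior at most $\Delta_T$. This function is nonnegative and nondecreasing. Hence
$$\limsup_n\big[\log2-L_{\rm pub}(\lambda d/n)\big]\le\frac{2\beta}{2\beta-\lambda\alpha}\,\Delta_T.\tag{14}$$

### D.3 A stable predictor that knows the other positions

Suppose for now that $x_u$ and the positions of the public neighbors $w\ne u$ of $v$ are known. Their number $m$ converges in law to Poisson$(\alpha k)$. Give each type $c$ the score
$$s(c)=\#\{w:\operatorname{val}(x_w,c)=1-Y_{vw}\}+\Big(\#\{w:\operatorname{val}(x_w,c)=*\}-(\delta+\eta)m\Big)_+.$$
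Changing one $x_w$ changes each score by at most one.

For $z\in\{0,1,*\}$, put
$$s_z=\min\{s(c):\operatorname{val}(x_u,c)=z\},$$
with $\min\emptyset=\infty$. Draw $z$ with probability proportional to $e^{-\epsilon s_z/4}$. Changing one $x_w$ changes each weight, and their sum, by a factor of at most $e^{\epsilon/4}$. So it changes each probability by a factor of at most $e^{\epsilon/2}$.

With probability $\eta$, replace $z$ by a uniform symbol. Report $\eta$, $1-\eta$ or $1/2$ according as $z$ is $0$, $1$ or $*$.

**Accuracy.** Average over $T$, and restrict again to distinct types. The true type has no contradictions and has $\operatorname{Bin}(m,\delta)$ stars. Thus $s(a_v)=0$ with probability tending to one as $k\to\infty$.

A type $c\ne a_v$ with $s(c)\le\eta m$ has at most $(\delta+2\eta)m$ stars and at most $\eta m$ contradictions. Given its star pattern, its other values are independent fair bits, independent of the observed indicators. Therefore
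$$\Pr\big(s(c)\le\eta m\mid m,\text{ types}\big)\le e^{mh(\eta)}\,2^{-(1-\delta-2\eta)m}.$$
Since $\alpha(1-\delta)>1$, for small $\eta$ a union bound over the $2^k$ types shows that all wrong types have score above $\eta m$, with probability tending to one. On these events, the first draw of $z$ differs from $\operatorname{val}(x_u,a_v)$ with probability at most $2e^{-\epsilon\eta m/4}$. So its overall error probability tends to zero as $k\to\infty$.

Also, $\Pr(\operatorname{val}(x_u,a_v)=*\mid T)\to\delta$ in probability. By Markov's inequality, for large $k$ we can fix one table such that:

- the right side of (14) is below $\gamma/2$;
- the first draw errs with probability at most $\eta$, in the limit $n\to\infty$;
- $\Pr(\operatorname{val}(x_u,a_v)=*)\le\delta+\eta$.

For this table, the limiting regret of the predictor is at most
$$(\delta+\eta)\log2-\log(1-\eta)+2\eta\log(1/\eta).$$
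This is below $\delta\log2+\gamma/2$ when $\eta$ is small.

### D.4 Obtaining the positions privately

Merge positions with identical rows of $W$ into classes, and let $\bar\mu$ be the law of the class. Choose $\zeta>0$ so that $2\zeta$ is smaller than every nonzero difference between class masses.

Draw a uniform set $A\subseteq V\setminus\{u,v\}$ of $m_0$ anchors, where $m_0$ is a large constant. Call a labelling of $A$ by classes *good* if it reproduces the graph on $A$, uses every class at least three times, and has all frequencies within $\zeta$ of $\bar\mu$. The algorithm proceeds as follows.

1. Choose a good labelling of $A$ by a fixed rule.
2. Give each $w\notin A\cup\{v\}$ a class that reproduces its pairs to $A$.
3. Draw $\hat x_w$ independently from $\mu$ conditioned on that class.
4. Run the predictor of Appendix D.3 on these positions, ignoring public neighbors in $A$.

If step 1 or 2 has no valid choice, use a fixed default.

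**Accuracy.** The true labelling of $A$ is good with probability tending to one as $m_0\to\infty$. In any good labelling, two anchors have the same class exactly when they have the same neighbors among the remaining anchors. So the chosen and true labellings differ by a permutation $\psi$ of the classes.

This permutation preserves $W$, because both labellings reproduce the graph. It preserves $\bar\mu$, by the choice of $\zeta$. It depends only on $A$ and the positions in $A$.

Step 2 gives each $w$ the image under $\psi$ of its true class. For the analysis, define $\hat x_v$ in the same way. Conditional on $A$ and its positions, the $\hat x_w$ outside $A$ are then i.i.d. from $\mu$, and they generate the actual graph outside $A$.

As $n\to\infty$, the probability that an anchor is a public neighbor of $v$ tends to zero. The loss is bounded by $\log(1/\eta)$. Hence, for large $m_0$ and then large $n$, the regret is at most $\delta\log2+\gamma$.

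**Privacy.** Take arbitrary $u$-neighboring inputs $G,G'$ that differ at $w$. The algorithm reads no protected pair at $v$, so assume that $w\ne v$.

If $w\notin A$, only $\hat x_w$ can be affected. The event $w\in A$ has probability $m_0/(n-2)$. Thus each symbol $z$ satisfies
$$\Pr_G(z)\le e^{\epsilon/2}\Pr_{G'}(z)+\frac{m_0}{n-2}.$$
Since $\Pr_{G'}(z)\ge\eta/3$, the right side is at most $e^\epsilon\Pr_{G'}(z)$ for large $n$. Together with (14), this proves the theorem. ∎

## E Proof of Corollary 7

In this appendix, $L_{\rm sup}$ and $L_{\rm pub}$ refer to the model with $n-1$ nodes. Appendix B applies to it unchanged. Take an $\epsilon$-private ranker with regret $R$.

**Reduction to supervised ranking.** Condition on the pair $vv'$ being protected, an event of probability at least $1/2$. Set the protected input pairs at $v$ and $v'$ to zero. This takes two neighboring steps, so the resulting ranker has regret at most $2e^{2\epsilon}R$.

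Let $\mathcal E$ denote the positions of all nodes other than $v,v'$. Put $w=W_{uv}/\rho$. Let $\hat w$ be its posterior mean given $\mathcal E$ and the public input pairs at $v$. Define $w'$ and $\hat w'$ in the same way for $v'$.

Given $\mathcal E$, the pairs $(w,\hat w)$ and $(w',\hat w')$ are i.i.d. The best ranker with this information has regret $\frac12\mathbb E\Theta$, where
$$\Theta=\mathbb E\big[|w-w'|-|\hat w-\hat w'|\ \big|\ \mathcal E\big].$$
It can simulate the modified input, so $\mathbb E\Theta\le4e^{2\epsilon}R$.

**From ranking to estimation.** Given $\mathcal E$, let $Q$ and $\hat Q$ be the quantile functions of $w$ and $\hat w$. Put $g(t)=\int_t^1(Q-\hat Q)$. Since $\hat w$ is a conditional expectation of $w$, the function $g$ is nonnegative and vanishes at $0$ and $1$. It is also $1$-Lipschitz. Integration by parts gives
$$\Theta=2\int_0^1(2t-1)(Q-\hat Q)\,dt=4\int_0^1g\ge4(\max g)^2,$$
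and
$$\mathbb E[(w-\hat w)^2\mid\mathcal E]=\int_0^1(Q^2-\hat Q^2)=\int g\,d(Q+\hat Q)\le2\max g\le\sqrt\Theta.$$
Hence $\sigma^2:=\mathbb E(w-\hat w)^2\le2e^\epsilon\sqrt R$. Also, $\sigma\le1/2$.

If $\sigma=0$, then $L_{\rm sup}(q)=0$. Otherwise, let the supervised learner report $\rho\big(\sigma+(1-2\sigma)\hat w\big)$. By (7) and (12),
$$L_{\rm sup}(q)\le\rho\,\frac{2\sigma^2}{\sigma/2}=4\rho\sigma\le6\rho\,e^{\epsilon/2}R^{1/4}.\tag{15}$$

**The public ranker.** For each candidate, delete the other and compute the optimal public prediction at rate $\lambda q$. Order the candidates by these predictions.

For $a,b\in[0,\rho]$, we have $\operatorname{kl}(a,b)\ge(a-b)^2/(2\rho)$. When the order is wrong, $|W_{uv}-W_{uv'}|$ is at most the sum of the two estimation errors. Therefore
$$R_{\rm pub}(\lambda q)^2\le8L_{\rm pub}(\lambda q)/\rho.$$
Combine this with (1) and (15), and take the infimum over private rankers. ∎
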